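# Refining Frames and Subsets of Eigenvectors of Symmetric Matrices with a Dimension-Independent Number of Matrix Multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized refinement method for the eigenvectors of a real symmetric $n\times n$ matrix $A$ with $\|A\|\le1$. With high probability, a fixed number of matrix multiplications halves the residual bound. This number is independent of $n$, of the eigenvalues, and of the current accuracy. The iterate is a nearly tight frame of $\mathcal O(n)$ approximate eigenvectors, and no eigensolver, inversion, or factorization is called. In exact arithmetic, $\mathcal O(\log(1/\varepsilon))$ multiplications give $A=XDX^{\mathsf T}+\mathcal O(\varepsilon)$ with $D$ diagonal. At a fixed failure probability, $\mathcal O(\log(1/(\varepsilon\eta)))$ multiplications give $(1-\eta)n$ nearly orthonormal vectors with residual $\varepsilon$. A variant treats a prescribed part of the spectrum with $\mathcal O(nk)$ storage and no eigenvalue separation, provided that $k$ starting vectors overlap the invariant subspace of a neighborhood of that part. For multiplication-based algorithms with limited branching, we prove that the order $\log(1/\varepsilon)$ is optimal for large $n$. Under a stronger limit on branching, which our method satisfies, no dimension-independent bound holds for a full orthonormal basis. The constants in the upper bounds are large, and the results are theoretical.

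## 1. Introduction

The eigenvalue problem for a real symmetric matrix $A\in\mathbb R^{n\times n}$ is a basic task of scientific computing, and matrix multiplication is the operation that current hardware performs best. It is therefore natural to ask how many multiplications it takes to improve a set of approximate eigenvectors.

Classical refinement corrects one eigenpair at a time [6]. Ogita and Aishima [14] refine a whole eigenbasis with a few multiplications per step. Their method converges quadratically when the initial error is small relative to the eigenvalue gaps, and clusters are passed to another eigensolver [15]. Terao, Ozaki, Imamura, and Ogita [18] refine $k$ eigenvectors by multiplications with $\mathcal O(nk)$ storage, assuming that the wanted eigenvalues dominate the others in magnitude, possibly after a transformation. They identify two causes of failure: clustered eigenvalues and an inaccurate start. Their remedy, Rayleigh–Ritz preprocessing, again requires an eigensolver.

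Algorithms that work for every spectrum are also known, but their bounds involve the dimension. Spectral bisection attains backward error $\varepsilon$ at the cost of $\mathcal O(\log^2(n/\varepsilon))$ multiplications [1]. Shah [17] gives a Hermitian version with nearly optimal precision, based on multiplications and QR factorizations. Ben-Or and Eldar [2] filter random vectors to obtain parallel time $\mathcal O(\log^2n)$, with the work of about $n$ multiplications. In exact arithmetic, $\mathcal O(\log n)$ multiplications produce a Krylov matrix, from which one can pass to polynomial root finding [12, 16]. Direct solvers use only $\mathcal O(n^3)$ arithmetic operations, but in a sequence of stages whose length grows with $n$.

In this paper, we show that neither the spectrum, nor the quality of the start, nor the dimension limits refinement by multiplications. The main idea is to refine more vectors than necessary. We keep a matrix $X\in\mathbb R^{n\times K}$ with $K=\mathcal O(n)$ and a diagonal matrix $D$ such that
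$$XX^{\mathsf T}\approx I,\qquad \|AX-XD\|\le h .$$
A cluster then never has to be cut, because an eigenvector may be shared among several columns. The pair $(X,D)$ also preconditions all the systems $A-(\mu+3\mathrm ih)I$, $\mu\in\mathbb R$, at once. A fixed amount of inverse iteration sharpens the columns, and random compression keeps their number at $\mathcal O(n)$.

For $\|A\|\le1$ and a fixed failure probability, the contributions are as follows.

- One step uses $\mathcal O(1)$ multiplications and halves $h$ (Theorem 3.6). Going from residual $h_0$ to residual $\varepsilon$ thus takes $\mathcal O(\log(h_0/\varepsilon))$ multiplications. Given valid compression matrices, a step tolerates normwise rounding errors of order $h$ (Proposition 3.8).
- A prescribed part of the spectrum can be treated with $\mathcal O(nk)$ storage and no separation condition (Theorem 4.1). If the starting block has overlap $\theta$ with the eigenvectors within distance $g$ of that part, the cost is $\mathcal O(g^{-1}\log(1/(\theta\varepsilon)))$ block products with $A$ and $\mathcal O(\log(1/(\theta\varepsilon)))$ other multiplications.
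- One obtains $k$ nearly orthonormal approximate eigenvectors, selected by the method, with $\mathcal O\bigl(\log\frac1\varepsilon+\log\frac{n}{n-k+1}\bigr)$ multiplications (Corollary 4.3).
- With $b$ bits of branching and large $n$, computing a frame or at least $n/2$ orthonormal vectors needs $\frac12\log_2\min\{1/\varepsilon,n^2/(b+3)\}-\mathcal O(1)$ rounds of multiplication (Theorem 5.2). For even $n$, a full basis needs $(\frac12-o(1))\log_2n-b$ rounds even at fixed accuracy (Theorem 5.3).

To our knowledge, these are the first upper bounds of this kind that are independent of both the dimension and the spectrum. They count calls to matrix multiplication, and they do not reduce the arithmetic cost of a direct solver. Several ingredients are standard: inverse iteration with complex shifts, frames built from spectral filters [8], Gaussian sketching [7], and the Newton–Schulz iteration [9]. The preconditioner is a regularized form of the entrywise division in [14].

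Section 2 fixes notation, and Section 3 presents and analyzes the method. Section 4 treats subsets, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Throughout, $A$ is real symmetric with $\|A\|\le1$, and $\varepsilon,\eta,\delta\in(0,1/2)$. The letters $c,C$ denote positive absolute constants, and all constants in $\mathcal O(\cdot)$ are absolute. A Gaussian matrix has independent standard normal entries.

For $S\subset\mathbb R$, let $P(S)$ be the spectral projector of $A$ for $S$, let $m(S)$ be its rank, and let $S_g$ be the closed $g$-neighborhood of $S$.

A *product* is a multiplication of two matrices whose dimensions are $\mathcal O(n)$. It amounts to $\mathcal O(1)$ multiplications of real $n\times n$ matrices. A *scalar operation* is an arithmetic operation, a square root, a comparison, a rounding to an integer, or the drawing of a normal or uniform random number. Arithmetic is exact except in Section 3.3.

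## 3. Main Results

Let $X\in\mathbb R^{n\times K}$ and let $D=\operatorname{diag}(d_1,\dots,d_K)$ be real. We call $(X,D)$ an *$h$-eigenframe of width $K$* if
$$\|XX^{\mathsf T}-I\|\le\tfrac18,\qquad \|AX-XD\|\le h. \tag{3.1}$$
Then $\|X\|\le1.061$ and $\|X\|_F^2\le9n/8$. Any nearly orthogonal approximate eigenbasis is an eigenframe, with $h$ equal to its residual. In particular, $(I,O)$ is a $1$-eigenframe.

### 3.1. Algorithm

#### 3.1.1. Construction of the filter

Put $p=256$ and $f(x)=(1+x^2/9)^{-2p}$. The beta integral gives
$$\frac{\int x^2f}{\int f}=\frac9{4p-3}<\frac1{100}.$$
A Riemann sum of mesh $s$ differs from the integral by at most $s$ times the total variation of the integrand. We apply this to $f$ and $x^2f$. For a sufficiently small absolute constant $s\in(0,1]$ and $a=(s/\int f)^{1/2}$, the function
$$\varphi(x)=a\Bigl(1+\frac{x^2}{9h^2}\Bigr)^{-p}$$
and the grid $\mathcal G=sh\mathbb Z$ satisfy, for all real $x$,
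$$\Bigl|\sum_{\mu\in\mathcal G}\varphi(x-\mu)^2-1\Bigr|\le\frac1{100},\qquad \sum_{\mu\in\mathcal G}(x-\mu)^2\varphi(x-\mu)^2\le\frac{h^2}{100}. \tag{3.2}$$

For $\mu\in\mathcal G$, let $X_\mu$ consist of the columns $x_j$ with $|d_j-\mu|\le10h$. Each column belongs to at most $L=\lfloor20/s\rfloor+1$ of these blocks.

#### 3.1.2. Compression of a block

We replace $X_\mu$ by $W_\mu=X_\mu\Omega_\mu$, where $\Omega_\mu$ should satisfy
$$\|X_\mu(\Omega_\mu\Omega_\mu^{\mathsf T}-I)X_\mu^{\mathsf T}\|\le\tfrac1{100},\qquad \|\Omega_\mu\|^2\le32L. \tag{3.3}$$
In Algorithm 1, $c_0$ is the constant of Lemma 3.1, and the integer $\ell\ge2$ controls the failure probability.

**Algorithm 1.** $\Omega=\operatorname{Compress}(B,\ell)$, where $B$ has $m$ columns.

1. Set $\tau=\|B\|_F^2$. If $\tau\le1/100$, return the empty $m\times0$ matrix.
2. Let $r$ be the least power of two with $r\ge m/(4L)+c_0(\tau+2)$. A *candidate* is $G/\sqrt r$, where $G$ is a new $m\times r$ Gaussian matrix.
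3. If $r\ge c_0\ell$, return one candidate.
4. Otherwise, let $\nu$ be the least power of two with $\nu\ge\max(2,\log_2m)$. Draw $\ell$ candidates and return the first that satisfies
$$\operatorname{tr}\bigl[((\Omega\Omega^{\mathsf T}-I)B^{\mathsf T}B)^\nu\bigr]\le100^{-\nu},\qquad \operatorname{tr}\bigl[(\Omega\Omega^{\mathsf T})^\nu\bigr]\le(32L)^\nu .$$
Report failure if there is none.

#### 3.1.3. The refinement step

Let $W$ be the block row formed by the $W_\mu$. Let $M=\operatorname{diag}(\mu_l)$ assign to each column of $W$ the grid point of its block. On complex matrices of the size of $W$, define
$$\mathcal LZ=AZ-ZM,\qquad \mathcal TZ=Z+\frac{\mathrm i}{3h}\mathcal LZ .$$
As an approximate inverse of $\mathcal T$ we use
$$\mathcal PZ=XU,\qquad u_{jl}=\frac{(X^{\mathsf T}Z)_{jl}}{1+\mathrm i(d_j-\mu_l)/(3h)} . \tag{3.4}$$
Fix the absolute constant $\rho=\min\{1/p,\ 1/(12600\,paL)\}$ and an integer $q$ with $(3/4)^q\le\rho/2$.

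**Algorithm 2.** Refinement of an $h$-eigenframe $(X,D)$.

1. Compute $\Omega_\mu=\operatorname{Compress}(X_\mu,\ell)$ for each nonempty block $X_\mu$.
2. Form $W$ and $M$, and set $Y=aW$.
3. Repeat the following $p$ times: set $Z=O$, perform $q$ updates $Z\leftarrow Z+\mathcal P(Y-\mathcal TZ)$, and set $Y\leftarrow\operatorname{Re}Z$.
4. Return $\widetilde X=\frac12(3I-YY^{\mathsf T})Y$ and $\widetilde D=M$.

Put $\kappa=1000c_0L$. When steps are repeated, we stop and report failure if the width would exceed $\kappa n$.

### 3.2. Convergence Analysis

#### 3.2.1. Previous work

We use the following known estimates.

**Lemma 3.1.** *Let $G$ be an $m\times r$ Gaussian matrix.*

*(a) There is an absolute constant $c_0\ge2$ with the following property. If $\|B\|^2\le2$ and $r\ge c_0(\|B\|_F^2+2)$, then $\|B(GG^{\mathsf T}/r-I)B^{\mathsf T}\|\le1/200$ with probability at least $1-e^{-r/c_0}$.*

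*(b) We have $\mathbb E\|G\|\le\sqrt m+\sqrt r$, and $\Pr\{\|G\|>\sqrt m+\sqrt r+y\}\le e^{-y^2/2}$ for $y\ge0$.*

*(c) If $m\ge r$ and $0<y\le1$, then $\Pr\{\sigma_{\min}(G)\le y(m-r+1)/(e\sqrt m)\}\le y$.*

Part (a) follows from the theorem of Koltchinskii and Lounici [13]. For $y\ge1$, the empirical covariance of $r$ samples from $N(0,\Sigma)$ has error at most $C\|\Sigma\|(\sqrt z+z)$ with probability at least $1-e^{-y}$, where $z=(\operatorname{tr}\Sigma/\|\Sigma\|+y)/r$. Take $\Sigma=BB^{\mathsf T}$ and $y=r/c_0$. For (b) and (c), see [7, Section 10 and Appendix A]. The case $r=1$ of (c) is the usual lower tail bound for a $\chi^2$ variable.

**Lemma 3.2** (see [3, 5]). *Let $B$ and $M$ be real symmetric.*

*(a) For $\sigma>0$, the map $Z\mapsto Z+\mathrm i(BZ-ZM)/\sigma$ is invertible, and its inverse does not increase the spectral norm.*

*(b) Suppose that the spectrum of one of $B,M$ lies in a bounded interval, and that the spectrum of the other is at distance at least $\gamma>0$ from this interval. Then $\|Z\|\le\|BZ-ZM\|/\gamma$.*

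The inverse in (a) is $Z\mapsto\int_0^\infty e^{-t}e^{-\mathrm itB/\sigma}Ze^{\mathrm itM/\sigma}\,dt$. Neither bound contains a factor depending on the dimension.

#### 3.2.2. Analysis of the proposed method

In the next three lemmas, $(X,D)$ is an $h$-eigenframe of width $K\le\kappa n$, and $R=AX-XD$.

**Lemma 3.3.** *With probability at least $1-2L\kappa ne^{-\ell}$, all the $\Omega_\mu$ satisfy (3.3). The matrix $W$ has at most $\kappa n$ columns, and (3.3) implies $\|W\|\le6L$. Lines 1 and 2 of Algorithm 2 take two products and $\mathcal O(n^2+n\ell^5)$ scalar operations.*

*Proof.* If $\tau\le1/100$, the empty matrix satisfies (3.3). Otherwise, call a candidate *good* if it satisfies (3.3) with both right-hand sides halved. We have $m/r\le4L$ and $(2\sqrt L+2)^2\le16L$. By Lemma 3.1(a), and (b) with $y=\sqrt r$, a candidate fails to be good with probability at most $2e^{-r/c_0}$. In line 3 of Algorithm 1 this is at most $2e^{-\ell}$.

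In line 4 it is at most $2e^{-2}<e^{-1}$, so some candidate is good with probability at least $1-e^{-\ell}$. A symmetric matrix $E$ of rank at most $m$ satisfies
$$\|E\|^\nu\le\operatorname{tr}E^\nu\le(2\|E\|)^\nu .$$
By cyclicity of the trace, every good candidate passes the test, and every candidate that passes satisfies (3.3). A union bound over the at most $LK$ nonempty blocks gives the first claim.

When $\tau>1/100$, we have $r\le m/(2L)+402c_0\tau$. The values of $m$ sum to at most $LK$, and the values of $\tau$ sum to at most $9Ln/8$. The width of $W$ is therefore at most $K/2+453c_0Ln\le\kappa n$.

Write $W=X\Omega$, where $\Omega$ is the block row of the $\Omega_\mu$ padded with zero rows. Under (3.3), $\Omega\Omega^{\mathsf T}\preceq32L^2I$. Hence $\|W\|^2\le36L^2$.

The two products are $X^{\mathsf T}X$, which contains every $X_\mu^{\mathsf T}X_\mu$, and $X\Omega$. Line 4 of Algorithm 1 is reached only if $m,r=\mathcal O(\ell)$, and it then costs $\mathcal O(\ell^5)$ scalar operations. The remaining work is $\mathcal O(n^2)$. ∎

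**Lemma 3.4.** *Assume (3.3), and let $Y_*$ be the block row of the matrices $\varphi(A-\mu I)W_\mu$. Then*
$$\|Y_*Y_*^{\mathsf T}-I\|\le0.16,\qquad \|\mathcal LY_*\|\le0.11h .$$

*Proof.* Let $v$ be a unit vector, and set $v_\mu=\varphi(A-\mu I)v$ for every $\mu\in\mathcal G$. By (3.2),
$$\Bigl|\sum_\mu\|v_\mu\|^2-1\Bigr|\le0.01,\qquad \sum_\mu\|(A-\mu I)v_\mu\|^2\le0.01h^2 . \tag{3.5}$$
Let $X_\mu^c$ consist of the columns of $X$ that are not in $X_\mu$. The identity $(D-\mu I)X^{\mathsf T}=X^{\mathsf T}(A-\mu I)-R^{\mathsf T}$ gives
$$10h\,\|(X_\mu^c)^{\mathsf T}v_\mu\|\le1.061\,\|(A-\mu I)v_\mu\|+h\|v_\mu\| .$$
By Minkowski's inequality and (3.5),
$$\sum_\mu\|(X_\mu^c)^{\mathsf T}v_\mu\|^2\le\frac{(0.1061+1.005)^2}{100}<0.013 .$$

For every $\mu$, including those with empty blocks, (3.1) and (3.3) give
$$\bigl|\|W_\mu^{\mathsf T}v_\mu\|^2-\|v_\mu\|^2\bigr|\le0.135\|v_\mu\|^2+\|(X_\mu^c)^{\mathsf T}v_\mu\|^2 .$$
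Since $\|Y_*^{\mathsf T}v\|^2=\sum_\mu\|W_\mu^{\mathsf T}v_\mu\|^2$, it follows that
$$\bigl|\|Y_*^{\mathsf T}v\|^2-1\bigr|\le0.01+0.135\cdot1.01+0.013<0.16 .$$
Finally, $\|W_\mu\|^2\le1.135$, so
$$\|(\mathcal LY_*)^{\mathsf T}v\|^2=\sum_\mu\|W_\mu^{\mathsf T}(A-\mu I)v_\mu\|^2\le0.01135h^2<(0.11h)^2 .\qquad∎$$

To control the error of line 3, we use the norm $\|Z\|_h=\|Z\|+\|\mathcal LZ\|/h$.

**Lemma 3.5.** *Assume (3.3). After line 3 of Algorithm 2, $\|Y-Y_*\|_h\le0.01$.*

*Proof.* The matrix $U$ in (3.4) solves $U+\mathrm i(DU-UM)/(3h)=X^{\mathsf T}Z$. Thus $\|U\|\le\|X\|\|Z\|$ by Lemma 3.2(a), and
$$\mathcal T\mathcal PZ=XX^{\mathsf T}Z+\frac{\mathrm i}{3h}RU .$$
Consequently,
$$\|Z-\mathcal T\mathcal PZ\|\le\Bigl(\frac18+\frac{1.061}3\Bigr)\|Z\|\le\frac12\|Z\| . \tag{3.6}$$
Each inner update therefore halves $\|Y-\mathcal TZ\|$, and the inner loop ends with
$$\|Y-\mathcal TZ\|\le\rho\|Y\| . \tag{3.7}$$

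Lemma 3.2(a) and the identity $\mathcal L=-3\mathrm ih(\mathcal T-\mathrm{id})$ give
$$\|\mathcal T^{-1}V\|_h\le7\|V\|\quad\text{for every }V. \tag{3.8}$$
For real $Y$, put
$$\mathcal SY=\operatorname{Re}\mathcal T^{-1}Y=\bigl(\mathrm{id}+\mathcal L^2/(9h^2)\bigr)^{-1}Y .$$
Then $Y_*=\mathcal S^p(aW)$. The map $\mathcal S$ does not increase $\|\cdot\|$. It commutes with $\mathcal L$, so it does not increase $\|\cdot\|_h$ either.

By (3.7) and (3.8), one outer pass satisfies
$$\|\operatorname{Re}Z\|\le(1+\rho)\|Y\|,\qquad \|\operatorname{Re}Z-\mathcal SY\|_h\le7\rho\|Y\| .$$
All the iterates $Y$ thus have norm at most $(1+\rho)^p\,6aL\le18aL$. Summing the $p$ errors gives $\|Y-Y_*\|_h\le126\,paL\rho\le0.01$. ∎

**Theorem 3.6.** *Let $h>0$, and let $(X,D)$ be an $h$-eigenframe of width at most $\kappa n$. With probability at least $1-2L\kappa ne^{-\ell}$, Algorithm 2 returns an $(h/2)$-eigenframe of width at most $\kappa n$. It uses $\mathcal O(1)$ products and $\mathcal O(n^2+n\ell^5)$ scalar operations.*

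*Proof.* The width, probability, and cost follow from Lemma 3.3, since $p$ and $q$ are absolute constants. Put $E=I-YY^{\mathsf T}$. Lemmas 3.4 and 3.5 give $\|E\|\le1/5$ and $\|\mathcal LY\|\le0.12h$. Since $\widetilde X=(I+E/2)Y$,
$$\|I-\widetilde X\widetilde X^{\mathsf T}\|=\tfrac14\|3E^2+E^3\|\le\tfrac1{25} .$$
Moreover,
$$\mathcal L\widetilde X=(I+E/2)\mathcal LY+\tfrac12(AE-EA)Y,\qquad AE-EA=Y(\mathcal LY)^{\mathsf T}-(\mathcal LY)Y^{\mathsf T} .$$
Therefore $\|\mathcal L\widetilde X\|\le(1.1+\|Y\|^2)\|\mathcal LY\|\le0.28h$. ∎

For $N$ steps and failure probability $\delta$, take $\ell=\lceil\log(2L\kappa nN/\delta)\rceil$. If $N$ and $1/\delta$ are bounded by a fixed power of $n$, the scalar work is $\mathcal O(n^2)$ per step.

**Corollary 3.7.** *Each of the following holds with probability at least $1-\delta$.*

*(a) For $h_0>\varepsilon$, an $h_0$-eigenframe of width at most $\kappa n$ is refined to an $\varepsilon$-eigenframe in $\lceil\log_2(h_0/\varepsilon)\rceil$ steps.*

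*(b) Without an initial approximation, $\mathcal O(\log(1/\varepsilon))$ products give a pair $(X,D)$ of width at most $\kappa n$ such that*
$$\|XX^{\mathsf T}-I\|\le\varepsilon,\qquad \|AX-XD\|\le\varepsilon,\qquad \|A-XDX^{\mathsf T}\|\le3\varepsilon .$$

*Proof.* Part (a) follows from Theorem 3.6. For (b), refine $(I,O)$ to an $h$-eigenframe $(X_0,D)$ with $h\le\varepsilon/3$. Put $E=I-X_0X_0^{\mathsf T}$ and $X=\psi(E)X_0$, where $\psi$ is a Taylor polynomial of $(1-x)^{-1/2}$ at $0$. Since $\|E\|\le1/8$, degree $\mathcal O(\log(1/\varepsilon))$ gives the first bound.

The coefficients of $\psi$ are nonnegative, and $\|AE-EA\|\le2\|X_0\|h$. Hence
$$\|AX-XD\|\le\bigl(\psi(1/8)+2\psi'(1/8)\|X_0\|^2\bigr)h\le3h .$$
The last bound follows from $A-XDX^{\mathsf T}=A(I-XX^{\mathsf T})+(AX-XD)X^{\mathsf T}$. ∎

The pair in (b) can replace an eigendecomposition in the evaluation of matrix functions. Indeed, $\|e^{\mathrm itA}X-Xe^{\mathrm itD}\|\le|t|\varepsilon$. For $F(x)=\int e^{\mathrm itx}\,d\omega(t)$, this gives
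$$\|F(A)-XF(D)X^{\mathsf T}\|\le\varepsilon\int(1+2|t|)\,d|\omega|(t).$$

### 3.3. Sufficient Precision

We say that the matrix operations have *normwise accuracy $u$* if their errors obey the following bounds:

- $u\|B_1\|\|B_2\|$ for a product $B_1B_2$, including multiplication by a scalar;
- $u(\|B_1\|+\|B_2\|)$ for a sum $B_1+B_2$;
- $u\|B\|$ for the entrywise division in (3.4), applied to $B$.

In ordinary floating-point arithmetic, this holds with $u$ equal to the unit roundoff times a polynomial in $n$.

**Proposition 3.8.** *Let $(X,D)$ be an $h$-eigenframe with $h\le1$ and $\|D\|\le20$, and suppose that the $\Omega_\mu$ satisfy (3.3). If lines 2–4 of Algorithm 2 have normwise accuracy $u\le ch$, then the computed pair is an $(h/2)$-eigenframe.*

The bound on $\|D\|$ holds throughout the iteration from $(I,O)$, since a step increases $\|D\|$ by at most $10h$.

*Proof.* Let $r_j=\|Y-\mathcal TZ_j\|$ for the computed inner iterates $Z_j$. Then $\|Z_j\|\le\|Y\|+r_j$. The residual is evaluated with error $\mathcal O(u/h)(\|Y\|+r_j)$. Applying $\mathcal P$ and adding the correction causes a further error of size $\mathcal O(u)(\|Y\|+r_j)$ in $Z_{j+1}$. Since $\|\mathcal T\|=\mathcal O(1/h)$, (3.6) gives
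$$r_{j+1}\le\tfrac12r_j+C\frac uh(\|Y\|+r_j)\le\tfrac34r_j+C\frac uh\|Y\| .$$
For small $c$, (3.7) therefore still holds.

The error in $aW$ is $\mathcal O(u)$ because $\|\Omega\|=\mathcal O(1)$. By (3.8), it contributes $\mathcal O(u)$ to $\|Y-Y_*\|_h$. Line 4 adds an error $\mathcal O(u)$ to $\widetilde X$. The two final bounds in the proof of Theorem 3.6 become $1/25+\mathcal O(u)$ and $0.28h+\mathcal O(u)$, which suffice. ∎

Thus these rounding errors do not accumulate from step to step.

## 4. Variants of the Proposed Method

We use the Newton–Schulz iteration $V\leftarrow V(3I-V^{\mathsf T}V)/2$ for $\|V\|\le1$ [9]. It preserves singular vectors and maps a singular value $x$ to $x(3-x^2)/2\in[x,1]$. It multiplies any $x\le1/2$ by at least $11/8$, and it replaces $1-x^2$ by at most $(1-x^2)^2$. After $\mathcal O(\log(1/\xi))$ steps, every singular value that was initially at least $\xi$ satisfies $1-x^2\le\xi$.

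In this section, $S\subset[-1,1]$ is a finite union of closed intervals. Computations that involve only $S$ and the tolerances, such as finding filter coefficients, are not counted.

### 4.1. A prescribed subset of the spectrum

The buffer width $g$ below is chosen by the user. It is not a spectral gap, and eigenvalues may lie anywhere in the buffer or next to it.

**Theorem 4.1.** *Let $g,\theta\in(0,1]$ and $k\le n$. Suppose that $\widehat X\in\mathbb R^{n\times k}$ satisfies $\|\widehat X\|\le1$ and*
$$\|\widehat X^{\mathsf T}v\|\ge\theta\|v\|\qquad\text{for all }v\in\operatorname{range}P(S_g). \tag{4.1}$$
*With probability at least $1-\delta$, one can compute a pair $(X,D)$ of width at most $\kappa k$, with $D$ diagonal, such that*
$$\|X\|\le2,\qquad \|AX-XD\|\le\varepsilon,\qquad \|(XX^{\mathsf T}-I)P(S_{g/3})\|\le\varepsilon .$$
*The computation uses $\mathcal O(g^{-1}\log(1/(\theta\varepsilon)))$ products of $A$ with $n\times\mathcal O(k)$ matrices. It uses $\mathcal O(\log(1/(\theta\varepsilon)))$ other products, each having at least two dimensions of size $\mathcal O(k)$. The scalar work is $\mathcal O(nk+k\ell^5)$ per product, with $\ell$ chosen as above for a matrix of order $k$. The storage is $\mathcal O(nk+\ell^2)$, apart from $A$ and the filter coefficients.*

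*Proof.* Put $\xi=\theta\varepsilon/9$ and $P_i=P(S_{ig/3})$ for $i=1,2,3$.

For $i=1,2$, we first construct a polynomial $\pi_i:[-1,1]\to[0,1]$ of degree $\mathcal O(g^{-1}\log(1/\xi))$ that is at least $1-\xi$ on $S_{ig/3}$ and at most $\xi$ outside $S_{(i+1)g/3}$. By Jackson's theorem, a polynomial of degree $\mathcal O(1/g)$ approximates
$$\tfrac18+\tfrac34\max\{0,\ 1-3\operatorname{dist}(x,S_{ig/3})/g\}$$
to within $1/8$. Compose it with $y\mapsto\Pr\{\operatorname{Bin}(j,y)>j/2\}$. By Hoeffding's inequality, $j=\mathcal O(\log(1/\xi))$ suffices.

Apply the Newton–Schulz iteration to $V_0=\pi_2(A)\widehat X$. After $\mathcal O(\log(1/\xi))$ steps, we have $\|V\|\le1$ and $\|(I-VV^{\mathsf T})V_0\|\le\xi$. Apply Corollary 3.7(b) with tolerance $\xi$ to the $k\times k$ matrix $B=V^{\mathsf T}AV$, obtaining $(Z,D)$. Return
$$X=\Pi VZ,\qquad \Pi=\pi_1(A).$$
The costs are as stated when the polynomials are applied by Horner's rule. Also $\|X\|\le\|Z\|\le2$.

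By (4.1), there is a matrix $H$ with $P_3\widehat XH=P_2$ and $\|H\|\le1/\theta$. Then
$$V_0H=\pi_2(A)P_2+\pi_2(A)(I-P_3)\widehat XH,$$
so $\|V_0H-P_2\|\le2\xi/\theta$. It follows that $\|(I-VV^{\mathsf T})P_2\|\le3\xi/\theta$. Since $\|\Pi(I-P_2)\|\le\xi$, we obtain
$$\|\Pi(I-VV^{\mathsf T})\|\le4\xi/\theta . \tag{4.2}$$

The identity
$$AX-XD=\Pi(I-VV^{\mathsf T})AVZ+\Pi V(BZ-ZD)$$
now bounds the residual by $9\xi/\theta=\varepsilon$. Finally, (4.2) and $\|ZZ^{\mathsf T}-I\|\le\xi$ give $\|XX^{\mathsf T}-\Pi^2\|\le5\xi/\theta$. Together with $\|(\Pi^2-I)P_1\|\le2\xi$, this proves the last bound. ∎

No wanted eigenvector is missed. Suppose that $Av=\lambda v$ with $\|v\|=1$ and $\lambda\in S$. Then $\|(D-\lambda I)X^{\mathsf T}v\|\le\varepsilon$. For any $\gamma>0$, the matrix $X_J$ of columns with $|d_j-\lambda|\le\gamma$ therefore satisfies $\|v-X_JX_J^{\mathsf T}v\|\le\varepsilon+2\varepsilon/\gamma$.

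### 4.2. Orthonormal eigenvectors

The redundancy can be removed at a cost that depends on the fraction of vectors one is willing to omit.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $(X,D)$ have width $K$ and satisfy*
$$\|X\|\le2,\qquad \|AX-XD\|\le h,\qquad \|(XX^{\mathsf T}-I)P(S_\varepsilon)\|\le h,\qquad h\le(\varepsilon\eta\delta)^{C_0} .$$
*Then $\mathcal O(\log(1/(\varepsilon\eta\delta)))$ products, with $\mathcal O(nK+K^2)$ scalar operations per product, give a set $S'$ with $S\subset S'\subset S_\varepsilon$, a matrix $Q$, and a diagonal matrix $\Lambda$. With probability at least $1-\delta$, $Q$ has at least $m(S')-\eta K$ columns and*
$$\|Q^{\mathsf T}Q-I\|\le\varepsilon,\qquad \|AQ-Q\Lambda\|\le\varepsilon,\qquad \|(I-P(S'))Q\|\le\varepsilon . \tag{4.3}$$

*Proof.* Put $\zeta=\varepsilon\eta\delta$, $\gamma=\zeta/200$, $\xi=\eta\varepsilon/45$, and $\beta=h/\gamma$. For large $C_0$, we have $h+\beta^2\le\xi$. The map $X^{\mathsf T}$ is injective on the range of $P(S_\varepsilon)$, so $m(S_\varepsilon)\le K$.

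*Cells.* Partition $\mathbb R$ into half-open cells of length $\varepsilon/2$ with a uniformly random offset. Keep the $N\le5/\varepsilon$ cells that meet $S$, and let $S'$ be their union. For a cell $T$, let $T^i$ consist of its points at distance at least $i\gamma$ from its endpoints. The expected number of eigenvalues in $S_\varepsilon$ within $4\gamma$ of an endpoint is at most $16\gamma K/\varepsilon$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_Tm(T^4)\ge m(S')-\eta K/3 . \tag{4.4}$$

*Numbers of vectors.* Let $X(T^i)$ consist of the columns with $d_j\in T^i$, and let $X^c(T^i)$ consist of the others. Lemma 3.2(b) gives, for $i\ge1$,
$$\|(I-P(T^{i-1}))X(T^i)\|\le\beta,\qquad \|P(T^{i+1})X^c(T^i)\|\le\beta . \tag{4.5}$$
The computable number $\tau_T=\|X(T^3)\|_F^2$ thus satisfies
$$(1-h-\beta^2)\,m(T^4)\le\tau_T\le(1+h)\,m(T^2)+\beta^2K .$$
Set
$$t_T=\xi K\max\{0,\lfloor\tau_T/(\xi K)\rfloor-1\},\qquad r_T=\lceil(1-\eta/3)t_T\rceil .$$
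Then $m(T^4)-3\xi K\le t_T\le m(T^2)$. By (4.4) and $3\xi N\le\eta/3$,
$$m(S')-\eta K\le\sum_Tr_T\le K .$$

*Sampling.* Consider a cell with $t_T>0$, and put $m=m(T^2)$. Then $m\ge\xi K$, $r_T\le m$, and $m-r_T+1\ge\eta m/3$. Form
$$Y_T=X(T^1)G_T/\sqrt K,$$
where $G_T$ is Gaussian with $r_T$ columns.

Let $U$ be an orthonormal basis of the range of $P(T^2)$. By (4.5), the matrix $\Sigma=U^{\mathsf T}X(T^1)X(T^1)^{\mathsf T}U$ satisfies $\Sigma\succeq(1-\xi)I\succeq I/4$. The $m\times r_T$ matrix $\Sigma^{-1/2}U^{\mathsf T}X(T^1)G_T$ is Gaussian. Put $y=\delta/(4N)$. By Lemma 3.1(b), (c) and Markov's inequality, with probability at least $1-\delta/2$ all these cells satisfy
$$\|G_T\|/\sqrt K\le2/y,\qquad \sigma_{\min}(Y_T)\ge y\eta\sqrt\xi/(6e) .$$
The singular values of $Y_T$ therefore lie between $\zeta^{C}$ and $4/y\le\zeta^{-C}$.

*Orthonormalization.* Apply $\mathcal O(\log(1/\zeta))$ Newton–Schulz steps to each $yY_T/4$. All the cells are processed together with two products per step, by setting the off-diagonal blocks of the Gram matrix to zero. We obtain $Q_T=Y_TH_T$ with
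$$\|Q_T\|\le1,\qquad \|Q_T^{\mathsf T}Q_T-I\|\le\varepsilon/4,\qquad \|H_T\|\le1/\sigma_{\min}(Y_T) .$$

Let $Q$ and $Q_\circ$ be the block rows of the $Q_T$ and of the $P(T)Q_T$, respectively. Let $\Lambda$ assign to each column the midpoint of its cell. By (4.5), $\|Q-Q_\circ\|\le\sqrt N\beta\zeta^{-C}$, which is at most $\varepsilon/8$ for large $C_0$. The ranges of the projectors $P(T)$ are mutually orthogonal and invariant under $A$. Hence
$$\|Q_\circ\|\le1,\qquad \|Q_\circ^{\mathsf T}Q_\circ-I\|\le\frac\varepsilon4+\frac{\varepsilon^2}{64},\qquad \|AQ_\circ-Q_\circ\Lambda\|\le\frac\varepsilon4 .$$
Since $\|\Lambda\|\le2$ and $P(S')Q_\circ=Q_\circ$, (4.3) follows. ∎

**Corollary 4.3.** *Let $1\le k\le n$. With probability at least $1-\delta$, one can compute $Q\in\mathbb R^{n\times k}$ and a diagonal $\Lambda$ with $\|Q^{\mathsf T}Q-I\|\le\varepsilon$ and $\|AQ-Q\Lambda\|\le\varepsilon$ using*
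$$\mathcal O\Bigl(\log\frac1{\varepsilon\delta}+\log\frac n{n-k+1}\Bigr)$$
*products.*

*Proof.* Combine Corollary 3.7(b) and Theorem 4.2, each with failure probability $\delta/2$, taking $S=[-1,1]$ and $\eta=(n-k+1)/(2\kappa n)$. More than $k-1$ columns are produced, and we keep $k$ of them. ∎

For $\varepsilon\le g/3$, Theorem 4.2 can likewise be applied after Theorem 4.1, run with tolerance $(\varepsilon\eta\delta)^{C_0}$. The choice $\eta=1/(2\kappa k)$ then omits no vector. It gives an approximate orthonormal eigenbasis for the whole of $S'$, using $\mathcal O(\log(k/(\theta\varepsilon\delta)))$ products besides those with $A$.

## 5. Lower Bounds

Fix $n$. We say that a randomized algorithm has *depth $t$* and *branching $b$*, for nonnegative integers $t$ and $b$, if each value of its random seed determines a list of at most $2^b$ pairs $(F,D)$ such that:

- $F$ is a matrix-valued polynomial of degree at most $2^t$ in the entries of $A$, and $D$ is a constant real diagonal matrix;
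- on input $A$, the algorithm returns $(F(A),D)$ for some pair in the list, or reports failure.

The choice of the pair may depend on $A$ in any measurable way. This model covers $t$ rounds of arbitrarily many products of any size, with arbitrary affine maps between rounds and $b$ bits of free information about $A$. For example, using $n$ Rayleigh quotients rounded to $w$ bits as shifts and denominators costs $nw$ bits.

Our algorithms belong to this model. Algorithm 2 is polynomial in $A$ and $X$ once the block widths and the indices of the accepted candidates are fixed. These data take $\mathcal O(\log\ell)$ bits per grid point, since the widths are powers of two and $\ell\ge\log n$. A step at level $h$ involves $\mathcal O(1/h)$ grid points. Corollary 3.7(b) therefore has branching
$$b=\mathcal O(\varepsilon^{-1}\log\ell). \tag{5.1}$$
Theorem 4.2 adds $\mathcal O(\varepsilon^{-1}\log(1/(\varepsilon\eta)))$ bits for the numbers $t_T$.

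### 5.1. Dependence on the accuracy

A single branch may succeed on only a fraction $2^{-b}$ of the inputs. We therefore need a derivative bound for polynomials that is valid on exponentially small sets. Its proof uses the integral-geometric method described in [19].

**Lemma 5.1.** *Let $\Phi:\mathbb R^N\to\mathbb R^m$ be a polynomial map of degree at most $d$, where $d\ge1$, and let $1\le j\le N-2$. For $x\in\mathbb S^{N-1}$, let $\sigma_j(x)$ be the $j$th largest singular value of the derivative of $\Phi|_{\mathbb S^{N-1}}$ at $x$, taken as zero if $j>m$. For an absolute constant $C_1$, the set*
$$\mathcal B=\{x\in\mathbb S^{N-1}:\ \|\Phi(x)\|\le1,\ \ \sigma_j(x)>C_1d\sqrt{N/j}\}$$
*has uniform probability at most $4^{-j}$.*

*Proof.* Put $\sigma=C_1d\sqrt{N/j}$, and let $\Gamma$ be a $j\times m$ Gaussian matrix divided by $\sqrt j$. Fix $x\in\mathcal B$. With probability at least $3/4$, $\|\Gamma\Phi(x)\|\le2$.

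The normal Jacobian of $\Gamma\Phi$ at $x$ is at least $\sigma^j|\det(\Gamma U)|$, where $U$ holds the first $j$ left singular vectors of the derivative. The variable $|\det(\Gamma U)|$ is distributed as $j^{-j/2}\prod_{i\le j}\chi_i$, with independent factors. Since $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$, we have $\mathbb E|\det(\Gamma U)|^{-1/2}\le C^j$. Thus $|\det(\Gamma U)|\ge c^j$ with probability at least $3/4$. By Fubini's theorem, we can fix $\Gamma$ so that both events hold on at least half of $\mathcal B$.

By Sard's theorem, almost every fiber of $\Gamma\Phi$ on the sphere is a smooth manifold of codimension $j$, possibly empty. Almost every great $j$-sphere meets it transversally, in at most $2d^j$ points by Bézout's theorem. Crofton's formula bounds its volume by $d^j|\mathbb S^{N-1-j}|$.

We have $|\mathbb S^{N-1-j}|/|\mathbb S^{N-1}|\le(N/2\pi)^{j/2}$, and the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. The coarea formula on $\{\|\Gamma\Phi\|\le2\}$ now gives
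$$\tfrac12\Pr(\mathcal B)\,(c\sigma)^j\le\bigl(2d\sqrt{eN/j}\bigr)^j .$$
The claim follows for large $C_1$. ∎

**Theorem 5.2.** *Let $n$ exceed an absolute constant. Suppose that, for every symmetric $A$ with $\|A\|\le1$, an algorithm of depth $t$ and branching $b$ returns with probability at least $1/2$ a pair $(X,D)$, of any width, such that*
$$\|X\|\le2,\qquad \|X\|_F^2\ge n/4,\qquad \|AX-XD\|\le\varepsilon .$$
*Then*
$$t\ge\tfrac12\log_2\min\Bigl\{\frac1\varepsilon,\ \frac{n^2}{b+3}\Bigr\}-C .$$

*Proof.* Put $d=2^t$ and
$$w=\Bigl\lfloor\min\Bigl\{\frac1\varepsilon,\frac{n^2}{4096(b+3)}\Bigr\}\Bigr\rfloor .$$
We may assume $w\ge1$. Let $j=\lfloor n^2/(4096w)\rfloor$, so that $j\ge b+3$.

Draw $A$ uniformly from the sphere $\|A\|_F=\sqrt n/4$ in the space of symmetric matrices. This is a normalized matrix from the Gaussian orthogonal ensemble, so $\|A\|\to1/2$ in probability. We can therefore fix a seed and a pair $(F,D)$ that succeeds, with $\|A\|\le1$, on a set of probability at least $2^{-b}/3$.

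Put $R(A)=AF(A)-F(A)D$. After rescaling the sphere, apply Lemma 5.1 to $F/(2\sqrt n)$ and $R/(\varepsilon\sqrt n)$, using Frobenius norms. Since $2\cdot4^{-j}<2^{-b}/3$, some successful $A$ avoids both exceptional sets. At this $A$, there is a space $\mathcal H$ of symmetric matrices, of codimension less than $2j$, on which the derivatives satisfy
$$\|F'[H]\|_F\le\beta\|H\|_F,\qquad \|R'[H]\|_F\le\beta\varepsilon\|H\|_F,\qquad \beta=Cd\sqrt w . \tag{5.2}$$

Write $X=F(A)$. Divide $[-1,1]$ into $w$ equal intervals, with spectral projectors $P_1,\dots,P_w$. Let $\mathcal V_i$ be spanned by the eigenvectors of $P_iXX^{\mathsf T}P_i$ whose eigenvalues are at least $1/8$. These matrices have norm at most $4$ and total trace at least $n/4$. Hence $\sum_i\dim\mathcal V_i\ge n/32$.

The matrices $H=\sum_iH_i$, with $H_i$ symmetric and supported on $\mathcal V_i$, form a space of dimension at least $(n/32)^2/(2w)\ge2j$. One of them lies in $\mathcal H$ and has $\|H\|_F=1$. It satisfies
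$$\|HX\|_F^2\ge\tfrac18,\qquad \|AH-HA\|_F\le2/w .$$

The map $\mathcal LZ=AZ-ZD$ is self-adjoint for the Frobenius inner product. Moreover,
$$R'[H]=HX+\mathcal LF'[H],\qquad \mathcal L(HX)=(AH-HA)X+HR(A).$$
By (5.2),
$$\tfrac18\le\|HX\|_F^2=\langle R'[H],HX\rangle-\langle F'[H],\mathcal L(HX)\rangle\le2\beta\varepsilon+\beta\Bigl(\frac4w+\varepsilon\Bigr)\le\frac{7\beta}w .$$
Thus $d\ge c\sqrt w$. ∎

The theorem covers eigenframes and systems of at least $n/2$ nearly orthonormal vectors. Take $\delta=1/4$ and $n\ge\max\{C,\varepsilon^{-2}\}$. Then (5.1) gives $b\le\varepsilon n^2$, and the count in Corollary 3.7(b) is optimal up to a constant factor among all algorithms with branching at most $\varepsilon n^2$.

### 5.2. A full orthonormal basis

The next proof combines the sign change of real eigenvectors around a loop [10] with a surface-area bound for polynomial level sets, in the manner of [11].

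**Theorem 5.3.** *Let $n\ge4$ be even. Suppose that, for every symmetric $A$ with $\|A\|\le1$, an algorithm of depth $t$ and branching $b$ returns with probability at least $1/2$ a pair $(Q,D)$ with $Q\in\mathbb R^{n\times n}$ and*
$$\|Q^{\mathsf T}Q-I\|\le\tfrac1{10},\qquad \|AQ-QD\|\le\tfrac1{10} .$$
*Then $t+b\ge\frac12\log_2n-\log_2\log_2n-C$.*

*Proof.* Put $m=n/2$. For $\vartheta$ uniform on the torus $(\mathbb R/2\pi\mathbb Z)^m$, let
$$A(\vartheta)=\bigoplus_{i=1}^m\begin{pmatrix}\cos\vartheta_i&\sin\vartheta_i\\ \sin\vartheta_i&-\cos\vartheta_i\end{pmatrix}.$$
Fix a seed and a branch $(Q(\vartheta),D)$ that succeeds with probability at least $2^{-b-1}$. With $r=\lceil\log_2n\rceil$, define
$$R_1=5(Q^{\mathsf T}Q-I),\qquad R_2=5(AQ-QD),\qquad \Psi=\operatorname{tr}(R_1^{\mathsf T}R_1)^r+\operatorname{tr}(R_2^{\mathsf T}R_2)^r .$$
Then $\Psi$ is a trigonometric polynomial of total degree at most $d=4r2^t$. Success implies $\Psi\le2n4^{-r}\le1/2$. Choose a regular value $y\in(1/2,1)$ of $\Psi$, and put $\mathcal E=\{\Psi<y\}$. We have $\Pr(\mathcal E)\ge2^{-b-1}$, and $\|R_1\|,\|R_2\|<1$ on $\mathcal E$.

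We claim that $\mathcal E$ contains no circle parallel to a coordinate axis. Let $Q_+$ consist of the columns with $d_j\ge0$, let $Q_-$ consist of the others, and put $P_\pm=(I\pm A)/2$. On $\mathcal E$, the residual bound gives $\|P_\mp Q_\pm\|\le1/5$, while $\sigma_{\min}(Q)\ge\sqrt{4/5}$. Both matrices $P_\pm Q_\pm$ therefore have full column rank, so each has $m$ columns.

Let the $i$th column of $U(\vartheta)$ be $(\cos(\vartheta_i/2),\sin(\vartheta_i/2))^{\mathsf T}$, placed in block $i$. These columns span the range of $P_+$, so $\det(U^{\mathsf T}Q_+)\ne0$ on $\mathcal E$. This determinant changes sign when one $\vartheta_i$ increases by $2\pi$, which proves the claim.

Let $\nu$ be the unit normal of the hypersurface $\{\Psi=y\}$. For nonzero $\sigma\in\{0,\pm1\}^m$, the area formula shows that the mean number of $x\in[0,2\pi)$ with $\Psi(\vartheta+x\sigma)=y$ is
$$N(\sigma)=(2\pi)^{1-m}\int_{\{\Psi=y\}}|\langle\sigma,\nu\rangle| .$$
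The degree bound gives $N(\sigma)\le2d$, and the claim gives $N(e_i)\ge\Pr(\mathcal E)$. For uniform $\sigma\in\{\pm1\}^m$, Khintchine's inequality gives
$$\sum_i|\nu_i|\le\sqrt m\le\sqrt{3m}\,\mathbb E|\langle\sigma,\nu\rangle| .$$
Integrating, we obtain $m2^{-b-1}\le2d\sqrt{3m}$, which is the assertion. ∎

For fixed $\varepsilon,\eta,\delta$, Corollary 4.3 computes $\lfloor(1-\eta)n\rfloor$ vectors with bounded depth and with branching of order $\log\log n$. With the same branching, computing all $n$ vectors requires depth $\Omega(\log n)$. In this model, omitting any fixed fraction of the eigenvectors removes the dependence on the dimension.

## 6. Conclusion

We have shown that a bounded number of matrix multiplications gains one bit of residual accuracy for a frame of approximate eigenvectors, whatever the dimension and the spectrum. The method extends to nearly orthonormal subsets, and to prescribed parts of the spectrum without a separation condition. The order $\log(1/\varepsilon)$ is optimal for large $n$ under the branching restriction of Section 5.1.

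The constants in our construction are far too large for practical use, and we report no numerical experiments. The rounding analysis covers the refinement step given valid compression matrices; it does not cover Algorithm 1 or the postprocessing in Corollary 3.7(b) and Section 4. We have not proved that the term $\log(1/\eta)$ is necessary for intermediate $\eta$, or that Theorem 5.3 persists with polynomially many bits of branching. It also remains open whether the compression can be made deterministic.

## References

[1] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, arXiv:1912.08805.

[2] M. Ben-Or and L. Eldar, *A quasi-random approach to matrix spectral analysis*, arXiv:1505.08126.

[3] R. Bhatia, *Matrix Analysis*, Springer, 1997, Chapter VII; see also [4].

[4] R. Bhatia, C. Davis, and A. McIntosh, *Perturbation of spectral subspaces and solution of linear operator equations*, Linear Algebra Appl., 52/53 (1983).

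[5] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970).

[6] J. J. Dongarra, C. B. Moler, and J. H. Wilkinson, *Improving the accuracy of computed eigenvalues and eigenvectors*, SIAM J. Numer. Anal., 20 (1983).

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[8] D. K. Hammond, P. Vandergheynst, and R. Gribonval, *Wavelets on graphs via spectral graph theory*, Appl. Comput. Harmon. Anal., 30 (2011).

[9] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[10] G. Herzberg and H. C. Longuet-Higgins, *Intersection of potential energy surfaces in polyatomic molecules*, Discuss. Faraday Soc., 35 (1963).

[11] D. M. Kane, *The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions*, Comput. Complexity, 20 (2011).

[12] W. Keller-Gehrig, *Fast algorithms for the characteristic polynomial*, Theoret. Comput. Sci., 36 (1985).

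[13] V. Koltchinskii and K. Lounici, *Concentration inequalities and moment bounds for sample covariance operators*, Bernoulli, 23 (2017).

[14] T. Ogita and K. Aishima, *Iterative refinement for symmetric eigenvalue decomposition*, Japan J. Indust. Appl. Math., 35 (2018).

[15] T. Ogita and K. Aishima, *Iterative refinement for symmetric eigenvalue decomposition II: clustered eigenvalues*, Japan J. Indust. Appl. Math., 36 (2019).

[16] V. Y. Pan and Z. Q. Chen, *The complexity of the matrix eigenproblem*, Proc. 31st ACM STOC, 1999.

[17] R. Shah, *Fast Hermitian diagonalization with nearly optimal precision*, arXiv:2408.09880.

[18] T. Terao, K. Ozaki, T. Imamura, and T. Ogita, *Iterative refinement for a subset of eigenvectors of symmetric matrices via matrix multiplications*, arXiv:2602.23778.

[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
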